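# Estimating Shape Distances from Many Short Recordings

Claude

*Autonomous unpublished manuscript*

## Abstract

Pospisil et al. (2024) showed that shape distances between $N$-dimensional neural representations are hard to estimate from $M\ll N$ stimuli, and proposed an estimator that exchanges bias for variance. Since variance can be averaged away, one may hope to overcome the problem by pooling many recording sessions. We determine how far this can go when each of $K$ sessions holds $M$ stimuli and neurons cannot be matched across sessions. First, every design, even one that selects and reuses stimuli adaptively, needs order $N^2/(M^2\log^9N)$ sessions to tell similarity $0.01$ from similarity $0.99$. This is tight up to the logarithm. Second, when each session draws fresh stimuli, we find the minimax error up to absolute constants, for every $K$ and all $M$ up to a constant fraction of $N$. With unlimited sessions it is $\min\{1,\sqrt{N/M^3}\}$. Thus no amount of replication helps below $M\asymp N^{1/3}$.

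## 1 Introduction

Shape distances compare two neural populations after rotating one onto the other (Williams et al., 2021). Pospisil et al. (2024) studied how accurately they can be estimated from $M$ stimuli in $N$ dimensions. They gave an example on which the plug-in estimator has bias of order $\sqrt{N/M}$. They then introduced a method-of-moments estimator whose bias can be lowered at the price of variance. Their motivation was that a recording can hold only so many stimuli.

A natural way to push these results further is to record many times. The obstacle is that different recordings rarely share a coordinate system. They may come from different animals, and the code drifts even within one animal, although its geometry can remain stable (Gallego et al., 2020; Deitch et al., 2021). We study the most favorable version of this situation, in which the geometry is exactly preserved and responses are noiseless.

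We first prove a lower bound for all experimental designs. Up to logarithms, nothing beats arranging for every pair among about $N$ stimuli to meet in some session. We then solve the case of independently sampled sessions. Polynomially many such sessions are no better than one, up to a constant factor, and infinitely many give the error that the plug-in estimator would have with $M^3$ stimuli.

Several earlier results are close to ours.

- Shape similarity contains the $\ell_1$ distance between discrete distributions as a special case. A single session therefore needs order $N/\log N$ stimuli (Valiant & Valiant, 2011; Jiao et al., 2018). Our concern is the dependence on the number of sessions.
- Xiong et al. (2026) showed that the squared Procrustes distance has no unbiased estimator.
- Chen et al. (2026, Prop. 2.6) approximate the quantum trace distance within $\varepsilon$ by a trace polynomial of degree $O(\sqrt N/\varepsilon)$. Through the reduction in Section 3.3, this shows that $M=O(\sqrt N/\varepsilon)$ suffices with unlimited sessions. We show that the true threshold is $(N/\varepsilon^2)^{1/3}$.
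- Lower bounds for spectral sums are known for non-adaptive sketches and sampling patterns (Li et al., 2014; Khetan & Oh, 2017). We know of no earlier near-quadratic bound for adaptively chosen matrix entries, which is what our first result requires.

## 2 Background and Problem Setting

As in Pospisil et al. (2024), two networks $h_1,h_2$ map a random stimulus to mean-zero responses in $\mathbb R^N$ of norm at most $B\sqrt N$. We divide by $B\sqrt N$ and call the responses $x$ and $y$, so that $\|x\|,\|y\|\le1$. The normalized squared Procrustes distance is

$$\frac{\rho^2}{B^2N}=\mathbb E\|x\|^2+\mathbb E\|y\|^2-2F,\qquad F=\big\|\mathbb E[xy^{\mathsf T}]\big\|_*\in[0,1].$$

Sample means estimate the first two terms within the error rates below, so we focus on $F$. All our hard examples have $\|x\|=\|y\|=1$, in which case $F$ is also the cosine shape similarity. Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

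**Sessions.** A session presents at most $M$ stimuli. Each network's responses are recorded in an unknown orthonormal basis that changes between sessions. Gram matrices determine vectors up to such a change, so we take the data of a session to be the two Gram matrices $(x_m^{\mathsf T}x_{m'})$ and $(y_m^{\mathsf T}y_{m'})$. Both estimators of Pospisil et al. are functions of these matrices.

**Designs.** An *adaptive design* chooses each session's stimuli freely, using the stimulus distribution and all earlier data. The *fresh design* draws $KM$ independent stimuli, and its estimator sees only the Gram matrices. We write

$$\mathcal R(N,M,K)=\inf_{\hat F}\ \sup\ \mathbb E|\hat F-F|$$

for the minimax error of the fresh design. The supremum is over all response distributions as above.

**A baseline design.** With $n$ independent stimuli, the empirical cross-covariance has mean squared Frobenius error at most $1/n$. The plug-in estimate of $F$ therefore has expected error at most $\sqrt{N/n}$.

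For $2\le M\le N$, take $n=\lceil N/\varepsilon^2\rceil$, split the stimuli into groups of $\lfloor M/2\rfloor$, and give each pair of groups a session. This recovers both $n\times n$ Gram matrices, and achieves error $\varepsilon$ with $O(N^2/(\varepsilon^4M^2))$ sessions.

## 3 Results

We first show that the baseline design is nearly optimal at fixed accuracy. We then give a lower bound for the fresh design and an estimator that attains it.

### 3.1 A lower bound for every adaptive design

We will build Gram matrices from $N$ hidden rank-one components and a small random perturbation. The main step is to limit what adaptive measurements reveal about the strength of one component.

Let $u$ be uniform on $\{\pm1\}^N$. An algorithm adaptively queries at most $Q$ distinct pairs $\{a,b\}$ with $a\ne b$. Each query returns

$$(Y,Y')=(zu_au_b+g,\ z'u_au_b+g'),$$

where $g,g'$ are fresh standard Gaussians. Relative to $z=z'=0$, the transcript has likelihood ratio

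$$\mathcal L(z,z')=\mathbb E_u\prod_t\exp\Big(u_{a_t}u_{b_t}(zY_t+z'Y'_t)-\tfrac12(z^2+z'^2)\Big).$$

**Lemma 1 (App. A.1).** *For every such algorithm, and all complex $z,z'$ of modulus at most $c\,(Q\log(eQ))^{-1/4}$, we have $\mathbb E_0|\mathcal L(z,z')|^4\le e^2$. Here $\mathbb E_0$ is expectation under $z=z'=0$.*

Because the bound holds on a complex disc, the law of the transcript is nearly a low-degree polynomial in $z$. Distributions of component strengths that share $O(\log N)$ moments are then indistinguishable, although they can give opposite similarities.

**Theorem 1 (App. A.2).** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Suppose that $N\ge2$ and*

$$KM^2\le c_\delta\,\frac{N^2}{\log^9N}.$$

*Then any adaptive design, followed by any test of $F\le\delta$ against $F\ge1-\delta$, errs with probability at least $1/2-\delta$ on some pair of networks.*

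The proof uses only the number of Gram entries observed. It therefore also shows that approximating the shape similarity of two stored $N\times N$ kernel matrices requires reading order $N^2/\log^9N$ entries.

### 3.2 A lower bound for fresh stimuli

Without reuse of stimuli, the problem is much harder. Define

$$\ell=\min\{M,\log(eKM)\},\qquad L=\log(eM/\ell),\qquad M_{\rm eff}=\frac{M\ell^2}{L}.$$

Our examples sort stimuli into categories, and a short session sees only low-order power sums of the category frequencies. The same frequencies govern every session, so we match their power sums exactly.

**Lemma 2 (App. B.1).** *There is an absolute constant $C_0\ge1$ such that, for all integers $1\le k\le n\le k^3$, there exist $J\le C_0n$, $q\in[0,1]$ and $p,p'\in[0,1]^J$ with*

$$\sum_ip_i^r=\sum_ip_i'^r\quad(1\le r\le k),\qquad \sum_i(p_i+q)\le C_0k,$$

$$\sum_i|p'_i-q|-\sum_i|p_i-q|\ge c\sqrt{n/k}.$$

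The total mass is $O(k)$, so normalizing to a probability distribution leaves a gap of order $\sqrt{n/k^3}$. This is the source of the cube.

**Theorem 2 (App. B.2).** *There is an absolute constant $c_0>0$ such that, for $M\le c_0N$ and all $K\ge1$,*

$$\mathcal R(N,M,K)\ge c\min\{1,\sqrt{N/M_{\rm eff}}\}.$$

*Moreover, there are two pairs of networks whose sessions have exactly the same law and whose similarities differ by at least $c\min\{1,\sqrt{N/M^3}\}$.*

The second statement gives a floor on the bias of every estimator based on Gram matrices, however large its variance.

### 3.3 A matching estimator based on determinants

Give each stimulus an independent fair sign $\sigma$. Set $v=(x,\sigma y)/\sqrt2\in\mathbb R^d$, where $d=2N$, and let $P_\pm=\mathbb E[vv^{\mathsf T}\mathbf 1\{\sigma=\pm1\}]$. Then

$$P_\pm\succeq0,\qquad \operatorname{Tr}(P_++P_-)\le1,\qquad \|P_+-P_-\|_*=F.$$

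The last identity holds because $P_+-P_-$ has zero diagonal blocks, and its off-diagonal blocks are $\frac12\mathbb E[xy^{\mathsf T}]$ and its transpose.

For real $\phi$, define

$$S_m=(1-e^{i\sigma_m\phi})v_mv_m^{\mathsf T},\qquad \Pi_m=(I-S_1)\cdots(I-S_m),\qquad \Gamma=\mathbb ES_1.$$

The characteristic polynomial of $\Pi_m$ is rotation invariant, so one session determines it when $m\le M$. Write $\pi_m(\tau)=e^{-\tau}\tau^m/m!$.

**Lemma 3 (App. C.1).** *For $\tau\ge0$ and complex $z$,*

$$\sum_{m\ge0}\pi_m(\tau)\,\mathbb E\det\big(I+z(I-\Pi_m)\big)=\det\big(I+z(I-e^{-\tau\Gamma})\big).$$

We average determinants across sessions and take logarithms afterwards. This reveals traces of powers of $e^{-\tau\Gamma}$, and so reaches times much larger than $M$. The next lemma shows that these traces determine $F$. Put

$$f(\tau,\phi)=\tau^{-1}\operatorname{Tr}(I-e^{-\tau\Gamma}).$$

**Lemma 4 (App. C.2).** *Let $n,b\ge1$, $n\le bd$ and $\eta\le e^{-b}$. Suppose two response distributions satisfy $|f-f'|\le\eta$ for all $\phi$ and all $0<\tau\le n$. Then, with $\varepsilon=\sqrt{d/(nb)}$,*

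$$|F-F'|\le C\big(\varepsilon+\eta(nb)^{1/4}/\varepsilon\big).$$

Neither lemma requires $P_+$ and $P_-$ to commute. Together they show that Theorem 2 cannot be improved.

**Theorem 3 (App. C.3).** *For $M\le N$ and all $K\ge1$,*

$$\mathcal R(N,M,K)\le C\min\{1,\sqrt{N/M_{\rm eff}}\}.$$

## 4 Applications to Experimental Design

If $K$ is at most a fixed power of $M$, then $M_{\rm eff}\asymp M\log M$, just as for one session. If $K\ge e^M$, then $M_{\rm eff}=M^3$.

Now fix a sufficiently small target error and let $M=N^\alpha$. The required number of sessions is as follows.

| Session length | Fresh stimuli | Best adaptive design |
|---|---|---|
| $0<\alpha<1/3$ | no number suffices | $N^{2-2\alpha}$, up to logarithms |
| $1/3<\alpha<1$ | $\exp\big(\Theta(N^{(1-\alpha)/2}\sqrt{\log N})\big)$ | $N^{2-2\alpha}$, up to logarithms |

In the worst case, planned overlap between sessions is essential, while closed-loop selection of stimuli saves at most logarithmic factors. Even the best design needs about $N^2/M$ stimulus presentations, compared with about $N$ if neurons can be tracked.

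## 5 Discussion

We have characterized what replication adds to the single-recording analysis of Pospisil et al. (2024). The lower bounds also apply to their stochastic setting, which includes noiseless networks. The upper bound is proved only for noiseless responses.

Several ingredients have precedents.

- Moment-matched priors are a standard tool for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016).
- Topological constructions of equal-weight quadratures appear in Bondarenko et al. (2013).
- The loss of information under unknown relabeling is studied by Han & Niles-Weed (2024).
- Lemma 3 is a multiplicative relative of the Poisson determinant identities of Dereziński et al. (2020).
- Analytic continuation was used for recovery problems by Moitra & Saks (2013).

Our bounds are worst-case, and their constants are not optimized. The estimator in Theorem 3 searches over distributions, and we do not claim that it is computationally efficient. We also leave open the exact logarithm in Theorem 1 and the dependence of adaptive designs on the target error.

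## A Appendix: Adaptive Designs

Symbols introduced within a proof are local to that proof.

### A.1 Proof of Lemma 1

Let $s=\max(|z|,|z'|)$. Write the $t$-th factor of $\mathcal L$ as $A+Bu_au_b$, where

$$A=e^{-(z^2+z'^2)/2}\cosh(zY_t+z'Y_t'),\qquad B=e^{-(z^2+z'^2)/2}\sinh(zY_t+z'Y_t').$$

Under the null law, $\mathbb E_0A=1$, $\|A-1\|_{L^4}\le Cs^2$ and $\|B\|_{L^4}\le Cs$. Hence $\mathbb E_0|A|^4\le1+Cs^4$. Also, $(A,-B)$ has the same law as $(A,B)$. For complex $p,q$ we have

$$\tfrac12(|p+q|^4+|p-q|^4)\le|p|^4+6|p|^2|q|^2+|q|^4,$$

and therefore

$$\mathbb E_0|Ap+Bq|^4\le(1+Cs^4)|p|^4+Cs^2|p|^2|q|^2+Cs^4|q|^4.\tag{1}$$

For $T\subseteq[N]$, let $\mathcal L_T^t$ be the average over $u$ of $\prod_{a\in T}u_a$ times the first $t$ factors. Then $\mathcal L_T^0=\mathbf 1\{T=\emptyset\}$. Querying $e=\{a,b\}$ at time $t$ gives

$$\mathcal L^t_T=A\mathcal L_T^{t-1}+B\mathcal L^{t-1}_{T'},\qquad T'=T\triangle e.$$

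We construct weights that make $\sum_Tw_t(T)|\mathcal L_T^t|^4$ a supermartingale.

**Weights.** Let $H=\sqrt{2Q\log(eQ)}$. Let $d_a,d_b$ be the degrees of $a,b$ in the graph of queries made so far, including $e$. Charge

$$\kappa_a=H^{-1}\sqrt{d_b/d_a}\ \text{ to }a,\qquad \kappa_b=H^{-1}\sqrt{d_a/d_b}\ \text{ to }b.$$

The neighbors of a vertex are distinct, and their degrees sum to at most $2Q$. By Cauchy–Schwarz, the total charge ever made to one vertex is at most $H^{-1}\sqrt{2Q\sum_{i\le Q}1/i}\le1$. Define

$$\iota_t(T)=\frac{|T|+2}{Q}+\sum_{a\in T\cap e}\kappa_a+\frac{\mathbf 1\{e\subseteq T\}}{|T|},\qquad w_t(T)=\exp\Big(-\sum_{j\le t}\iota_j(T)\Big),$$

with $0/0=0$. These quantities are determined before the $t$-th answer. They have two properties.

(i) $\iota_t(T)\iota_t(T')\ge H^{-2}$. If $|T\cap e|=1$, the product is at least $\kappa_a\kappa_b=H^{-2}$. Otherwise we may assume $T\cap e=\emptyset$, and it is at least $\frac{|T|+2}{Q}\cdot\frac1{|T|+2}\ge H^{-2}$.

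(ii) $w_t(T')\le e^6w_t(T)$. Adding or removing one vertex changes each of the three accumulated terms by at most $1$. For the third term, suppose $j\ge1$ vertices span $E\le\binom j2$ edges and a new vertex adds $r\le j$ edges. The change is $\frac r{j+1}-\frac E{j(j+1)}\in[-\frac12,1]$. For $j=0$ there is no change.

**Drift.** Put $x_T=|\mathcal L_T^{t-1}|^2$. By (i),

$$x_Tx_{T'}\le\tfrac H2\big(\iota_t(T)x_T^2+\iota_t(T')x_{T'}^2\big).$$

Apply (1), and use (ii) to reindex the terms containing $x_{T'}^2$. Conditionally on the past,

$$\mathbb E_0\sum_Tw_t(T)|\mathcal L_T^t|^4\le\sum_Tw_t(T)x_T^2\big(1+Cs^4+Cs^2H\iota_t(T)\big).$$

Since $\iota_t(T)\ge2/Q$ and $s^2H$ is at most a small constant, the bracket is at most $1+\iota_t(T)\le e^{\iota_t(T)}$. The right side is therefore at most $\sum_Tw_{t-1}(T)x_T^2$.

The supermartingale starts at $1$, and $w_t(\emptyset)\ge e^{-2}$ for $t\le Q$. The lemma follows. ∎

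### A.2 Proof of Theorem 1

It suffices to use the thresholds $3\sqrt\delta$ and $1-\delta$ for small $\delta$, and then rename $\delta$. By shrinking $c_\delta$, we may assume that $N$ is large in terms of $\delta$. Put

$$R=16/\delta,\qquad k=\lceil2\log_2N\rceil,\qquad \gamma_{\max}=R^2k^2.$$

**Two priors.** Consider Lagrange interpolation at the nodes $0$, $R$, and $t_j=R^2j^2$ for $1\le j<k$. It expresses the value at $1$ of any polynomial of degree at most $k$ as a weighted sum of its values at the nodes. The weights at $0$ and $R$ are positive. The weight $\omega_j$ at $t_j$ satisfies

$$t_j|\omega_j|\le\frac{R-1}{t_j-R}\prod_{\substack{1\le i<k\\ i\ne j}}\frac{i^2}{|j^2-i^2|}\le\frac1{Rj^2}\cdot\frac{2\,(k-1)!^2}{(k-1-j)!\,(k-1+j)!}\le\frac2{Rj^2}.$$

Move the negative weights to the side of the point $1$, and normalize. We obtain probability laws $\nu_0,\nu_1$ with the same first $k$ moments and common mean in $[1,1+4/R]$. Their supports satisfy

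$$\operatorname{supp}\nu_1\subseteq[1,\gamma_{\max}],\qquad \operatorname{supp}\nu_0\subseteq\{0\}\cup[R,\gamma_{\max}].$$

**The networks.** Under hypothesis $j\in\{0,1\}$, draw $\gamma_1,\dots,\gamma_N$ independently from $\nu_j$. Let $D=\operatorname{diag}(\gamma_i)$ and let $\bar\gamma$ be their average. Let $U$ be an $N\times N$ matrix of independent fair signs divided by $\sqrt N$. Let $W,W'$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. With $\sigma=\delta/(6\sqrt N)$, set

$$E_x=(1+\delta-\bar\gamma)I+\sigma W,\qquad E_y=\delta I+\sigma W',$$

$$G_x=\frac{UDU^{\mathsf T}+E_x}{1+\delta},\qquad G_y=\frac{UU^{\mathsf T}+E_y}{1+\delta}.$$

Both matrices have unit diagonal.

We use the standard limits $\|W\|/\sqrt N\to2$ and $\|U\|\to2$ in probability, together with Chebyshev's inequality. With probability $1-o(1)$,

$$\|W\|,\|W'\|\le3\sqrt N,\qquad \|U\|\le3,\qquad |\bar\gamma-1|\le\delta/2,$$

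and under hypothesis $0$ also $\operatorname{rank}D\le3N/R$.

On this event, $0\preceq E_x,E_y\preceq2\delta I$. So $G_x$ and $G_y$ are Gram matrices of unit vectors $x_a,y_a\in\mathbb R^N$. Let the stimulus $(a,\xi)$ be uniform on $[N]\times\{\pm1\}$, with responses $(\xi x_a,\xi y_a)$. These responses have mean zero.

**Their similarity.** Isometric embeddings do not change $F$. Writing $U_a$ for row $a$ of $U$, we may compute with

$$x_a=\frac{(D^{1/2}U_a,\ r_a,\ 0)}{\sqrt{1+\delta}},\qquad y_a=\frac{(U_a,\ 0,\ r'_a)}{\sqrt{1+\delta}},$$

where $(r_a)$ and $(r'_a)$ have Gram matrices $E_x$ and $E_y$.

Under hypothesis $1$ we have $D\succeq I$. Hence $F\ge N^{-1}\sum_ax_a^{\mathsf T}y_a\ge1/(1+\delta)\ge1-\delta$.

Under hypothesis $0$, the $r_a$ part of the cross-covariance has nuclear norm at most $\sqrt{2\delta}$. The remaining part has rank at most $3N/R$ and Frobenius norm at most $\sqrt{\|G_y\|/N}\le\sqrt{11/N}$. Hence

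$$F\le\sqrt{2\delta}+\sqrt{33/R}\le3\sqrt\delta.$$

**Indistinguishability.** A design can be simulated by adaptively reading $G_x$ and $G_y$ at no more than $Q=KM^2$ off-diagonal positions. We let it stop if it sees an invalid Gram matrix, so that it is also defined outside the good event.

Change the laws of the $\gamma_i$ from $\nu_0$ to $\nu_1$ one at a time. At step $i$, condition on the other strengths, the other columns of $U$, and the design's random seed. Subtract the known contributions from each answer and rescale. The experiment becomes that of Lemma 1, with

$$z=\gamma_i/(N\sigma),\qquad z'=1/(N\sigma).$$

For complex $|\gamma_i|\le2\gamma_{\max}$, both have modulus $O_\delta(\log^2N/\sqrt N)$. Thus Lemma 1 applies when $c_\delta$ is small.

Expand $\mathcal L=\sum_ja_j\gamma_i^j$. Cauchy's formula and Lemma 1 give $\mathbb E_0|a_j|\le e^{1/2}(2\gamma_{\max})^{-j}$. The terms with $j\le k$ have equal averages under the two priors. This step therefore changes the transcript law in total variation by at most

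$$\tfrac12e^{1/2}\sum_{j>k}2^{-j}\le N^{-2}.$$

The two hypotheses are consequently within $1/N$ in total variation. Any test has average error $1/2-o(1)$, and discarding the bad events costs another $o(1)$. ∎

## B Appendix: Lower Bound for Fresh Stimuli

### B.1 Proof of Lemma 2

We construct two lists of angles and map them to $[0,1]$ by $X(\theta)=\sin^2(\theta/2)$. The power sums will agree if the lists have equal sums for every trigonometric polynomial of degree at most $k$.

Put $\theta_0=\sqrt{k/n}\in[1/k,1]$ and $q=X(\theta_0)$. For $-2k<j\le2k$, put

$$\theta_j=\theta_0+\frac{2\pi j}{4k},\qquad m_j=\Big\lceil\frac n{(1+|j|)^4}\Big\rceil.$$

With $|i-j|$ denoting distance modulo $4k$, we have $m_j\le(1+|i-j|)^4m_i$.

The first list contains $m_j$ copies of each $\theta_j$, and $2n$ further copies of $\theta_0$. The second contains $m_j$ copies of each $\theta_j+h_j$, and $n$ copies of each of $\theta_0\pm u$. Here $u=c_1/k$ for a small constant $c_1$, and the $h_j$ are to be chosen. Both lists have length $J\le Cn$. For the first list,

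$$\sum_i(p_i+q)\le C(n\theta_0^2+n/k^2+k)\le Ck.$$

**Matching the sums.** Fix a smooth even function $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let

$$\Psi(\theta)=\frac1{4k}\sum_r\psi(r/k)e^{ir\theta}.$$

Every trigonometric polynomial $g$ of degree at most $k$ satisfies $g(\theta)=\sum_i\Psi(\theta-\theta_i)g(\theta_i)$. Poisson summation gives $|\Psi'(\theta)|\le Ck(1+k|\theta|)^{-6}$ for $|\theta|\le\pi$. Define

$$E_{ij}(h)=\int_0^h\big[\Psi(\theta_j+t-\theta_i)-\Psi(\theta_j-\theta_i)\big]\,dt.$$

Then $|E_{ij}(h)|\le Ckh^2(1+|i-j|)^{-6}$ for $|h|\le1/k$. Applying the reproducing formula to $g'$ gives

$$g(\theta_j+h)-g(\theta_j)=hg'(\theta_j)+\sum_iE_{ij}(h)g'(\theta_i).$$

So the lists have equal sums provided that, for each $i$,

$$h_i=-\frac1{m_i}\Big(\sum_jm_jE_{ij}(h_j)+nE_{i0}(u)+nE_{i0}(-u)\Big).$$

Since $n=m_0$, the right side has absolute value at most $C_1k(\|h\|_\infty^2+u^2)$. Put $H=2C_1c_1u$, and take $c_1$ small enough that $H\le u\le1/k$. The right side then maps the cube $\|h\|_\infty\le H$ continuously into itself. Brouwer's theorem supplies a solution.

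**The gap.** Splitting the $2n$ extra points increases $\sum|p_i-q|$ by at least

$$n\big(X(\theta_0+u)-X(\theta_0-u)\big)=n\sin\theta_0\sin u\ge n\theta_0u/2.$$

Since $|X'(\theta)|\le|\theta|$, moving the other points changes it by at most

$$H\sum_jm_j(|\theta_j|+H)\le CH(n\theta_0+n/k+k)\le CHn\theta_0.$$

For small $c_1$ this is at most $n\theta_0u/4$. The remaining gap is at least $(c_1/4)\sqrt{n/k}$. ∎

### B.2 Proof of Theorem 2

Each stimulus has a category $i\le N$, a type $\pm$, and an independent fair sign $\xi$. Its responses are $(\xi e_i,\pm\xi e_i)$. If category and type have probabilities $a_i^\pm$, then

$$F=\sum_i|a_i^+-a_i^-|.$$

One *spare* category, of type $+$ only, absorbs leftover probability. Its probability will be the same under both hypotheses.

A session's Gram matrices can be simulated from the spare count and the unordered list of count pairs $(n_i^+,n_i^-)$ of the other categories. It suffices to compare these data. Fix a small absolute constant $c_2$, and take $c_0$ sufficiently small.

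**Identical sessions.** Apply Lemma 2 with $k=M$ and $n=\min\{M^3,\lfloor N/(2C_0)\rfloor\}$. Use

$$(a_i^+,a_i^-)=\frac{(p_i,q)}{C_0M}\qquad\text{or}\qquad(a_i^+,a_i^-)=\frac{(p'_i,q)}{C_0M}.$$

The probability of any unordered list is a symmetric polynomial in $p$ of degree at most $M$. It is therefore determined by the first $M$ power sums, and the two session laws coincide.

The similarities differ by at least $c\sqrt{n/M^3}$. This proves the second statement of the theorem. It also proves the first when $\ell\ge c_2M$, since then $M_{\rm eff}\ge cM^3$.

**The remaining case.** Suppose $\ell<c_2M$, so that $\ell=\log(eKM)$. Put

$$k=\lceil9\ell\rceil,\quad\Lambda=L/40,\quad R=\lceil9\Lambda\rceil,\quad g=\Big\lfloor\frac M{C_0k\Lambda}\Big\rfloor,\quad n=\min\Big\{k^3,\Big\lfloor\frac N{2C_0g}\Big\rfloor\Big\}.$$

Taking $c_2$ small makes $\Lambda$ larger than any required constant. We have $M/k\ge e^{40\Lambda}/30$ and $n\ge k$.

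We specify the intensities $2Ma_i^\pm$ as follows.

- There are $g$ *signal blocks*, each with intensities $(\Lambda p_i,\Lambda q)_{i\le J}$ from Lemma 2. The second hypothesis uses $p'$ in place of $p$.
- There are $R$ *background groups*, each containing $n_b=\lfloor M/(2R\Lambda)\rfloor$ categories with intensities $(\Lambda,\Lambda q)$.

Each part has total intensity at most $M$, and the spare category brings the total to $2M$. At most $N$ categories are used. The similarities differ by at least

$$c\,\frac{g\Lambda}{M}\sqrt{n/k}\ \ge\ c\sqrt{n/k^3}\ \ge\ c\min\{1,\sqrt{N/M_{\rm eff}}\}.\tag{2}$$

First let a session have $\mathrm{Poisson}(2M)$ stimuli, so that all counts are independent. Outside the spare category, the minus counts are identically distributed. We therefore need only compare the histograms that record, for each $r\ge1$, how many categories have plus count $r$.

Represent measures on histograms by power series in commuting variables $X_1,X_2,\dots$. Use the sum of absolute coefficients as a norm, which is submultiplicative. One category of intensity $\lambda$, and one signal block, are represented by

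$$\mu(\lambda)=1+\sum_{r\ge1}\pi_r(\lambda)(X_r-1),\qquad \Phi(z)=\prod_i\mu(z\Lambda p_i)\ \text{ at }z=1.$$

Define $\Phi'$ in the same way from $p'$. The coefficient of $z^j$ is a symmetric polynomial of degree $j$ in $p$. Hence $\Phi$ and $\Phi'$ agree through order $k$.

**The background smooths small counts.** For $0\le r\le R$ we have $\pi_r(\Lambda)\ge e^{-\Lambda}10^{-10\Lambda}\ge e^{-25\Lambda}$. A category in background group $r$ can thus be generated as follows. With probability $2e^{-25\Lambda}$, a fair coin sets its count to $0$ or $r$. Otherwise its count comes from a residual law.

Put $G=\lfloor n_be^{-25\Lambda}\rfloor$, which is at least $ke^{14\Lambda}$. By Chernoff's bound, every group has at least $G$ coins, except with probability $Re^{-G/4}$. Conditionally on this event, the background law has the convolution factor

$$\nu=\prod_{r\le R}\Big(\frac{1+X_r}2\Big)^G.$$

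The norm of $(X-1)((1+X)/2)^m$ is twice the largest binomial probability, so it is at most $2/\sqrt{m+1}$. Assigning $\lfloor G/j\rfloor$ coins to each factor gives

$$\Big\|\nu\prod_{t=1}^j(X_{r_t}-1)\Big\|\le\big(2\sqrt{j/G}\big)^j\qquad(r_1,\dots,r_j\le R).\tag{3}$$

**Comparing the blocks.** For complex $|\lambda|\le2\Lambda$,

$$\sum_{r\ge1}|\pi_r(\lambda)|\le|\lambda|e^{4\Lambda},\qquad \sum_{r>R}|\pi_r(\lambda)|\le|\lambda|e^{2\Lambda+2e\Lambda-R}\le|\lambda|e^{-\Lambda}.$$

For $|z|\le2$, the sums of these quantities over a block are at most

$$s_1=2C_0k\Lambda e^{4\Lambda},\qquad s_2=2C_0k\Lambda e^{-\Lambda}.$$

Expand the product defining $\Phi$. Use (3) for factors with $r\le R$, and $\|X_r-1\|=2$ for the others. This gives

$$\|\nu\Phi(z)\|\le e^{2s_2}\sum_{j\ge0}\frac{s_1^j}{j!}\big(2\sqrt{j/G}\big)^j\le\sqrt2\,e^{2s_2+4es_1^2/G}\le\sqrt2\,e^{k/5}.$$

The middle step uses $j^j\le e^jj!$ and the Cauchy–Schwarz bound $\sum_jt^j/\sqrt{j!}\le\sqrt2e^{t^2}$. The same bound holds for $\Phi'$. By Cauchy's estimate and $k\ge9$,

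$$\|\nu(\Phi(1)-\Phi'(1))\|\le2\sqrt2\,e^{k/5}2^{-k}\le e^{-k/3}.$$

Replace the $g$ blocks one at a time. The two Poissonized sessions are then within total variation

$$ge^{-k/3}+Re^{-G/4}\le2Me^{-k/3}.$$

Their size has the same law under both hypotheses, and is at least $M$ with probability at least $1/2$. Keeping the first $M$ stimuli shows that sessions of size $M$ are within $4Me^{-k/3}$. Therefore $K$ sessions are within $4KMe^{-3\ell}\le1/2$. Le Cam's two-point bound and (2) complete the proof. ∎

## C Appendix: The Determinant Estimator

Each $I-S_m$ is a contraction, and $\|S_m\|_*\le2$. Also,

$$\Gamma=(1-e^{i\phi})P_++(1-e^{-i\phi})P_-$$

has positive semidefinite Hermitian part, so $e^{-\tau\Gamma}$ is a contraction. Using telescoping and $f=\int_0^1\operatorname{Tr}(\Gamma e^{-t\tau\Gamma})\,dt$, we obtain

$$\|I-\Pi_m\|_*\le2m,\quad\|I-e^{-\tau\Gamma}\|_*\le2\tau,\quad|f|\le2d/\tau,\quad|\partial_\tau f|\le2.\tag{4}$$

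Primes refer to a second response distribution.

### C.1 Proof of Lemma 3

Let $\wedge^jS$ be the matrix of $j\times j$ minors of $S$. Let $S^{[j]}=\frac{d}{dt}\wedge^j(I+tS)|_{t=0}$, which is linear in $S$. If $S$ has rank at most one, every minor of $I+tS$ is affine in $t$. Hence $\wedge^j(I-S)=I-S^{[j]}$.

Cauchy–Binet and independence give $\mathbb E\wedge^j\Pi_m=(I-\Gamma^{[j]})^m$. Averaging with the weights $\pi_m(\tau)$ gives

$$e^{-\tau\Gamma^{[j]}}=\wedge^je^{-\tau\Gamma}.$$

The lemma follows from the expansion

$$\det\big((1+z)I-z\Pi\big)=\sum_j(1+z)^{d-j}(-z)^j\operatorname{Tr}\wedge^j\Pi.\qquad∎$$

### C.2 Proof of Lemma 4

For $\operatorname{Re}\alpha\ge0$, define

$$G(\alpha)=\operatorname{Tr}\log(I+\alpha P_++\bar\alpha P_-),\qquad\Delta=G-G',$$

using the principal logarithm.

**The directly observed region.** For $\operatorname{Re}\alpha>0$, put $\lambda=\lambda(\alpha)=|\alpha|^2/(2\operatorname{Re}\alpha)$. Then $\alpha=\lambda(1-e^{i\phi})$ for some $\phi$. Frullani's integral, applied to the eigenvalues of $\Gamma$, gives

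$$G(\alpha)=\int_0^\infty f(\tau,\phi)e^{-\tau/\lambda}\,d\tau.$$

Split this integral at $n$ and use (4). For $\lambda\le\lambda_0:=n/b$,

$$|\Delta(\alpha)|\le\eta\lambda+4de^{-n/\lambda}\le5de^{-b}.\tag{5}$$

**Continuation.** Now let $\lambda(\alpha)>\lambda_0$. Put $w_*=\sqrt{2\lambda}$ and $w_0=\sqrt{2\lambda_0}$. Choose the real number $\kappa$ with $1/\alpha=w_*^{-2}-i\kappa/w_*$. For $\operatorname{Re}w>0$, define

$$H(w)=\frac Iw+\frac{P_+}{w^{-1}-i\kappa}+\frac{P_-}{w^{-1}+i\kappa}.$$

All three scalar coefficients have positive real part. The eigenvalues of $H(w)$ therefore lie in the right half-plane. It follows that

$$\Xi(w)=\operatorname{Tr}\log H(w)-\operatorname{Tr}\log H'(w)$$

is analytic, with $|\operatorname{Im}\Xi|<\pi d$. Consequently $\chi=\tanh(\Xi/(4d))$ satisfies $|\chi|<1$.

For real $w>0$, we have $\Xi(w)=\Delta(\alpha_w)$, where $\alpha_w=w/(w^{-1}-i\kappa)$ and $\lambda(\alpha_w)=w^2/2$. On the strip $|\operatorname{Im}\zeta|<\pi/4$ we have $|\tanh\zeta|\le2|\zeta|$. So (5) gives $|\chi|\le3e^{-b}$ on $(0,w_0]$.

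In the right half-plane slit along $(0,w_0]$, the slit has harmonic measure

$$\frac2\pi\arcsin\frac{w_0}{w_*}\ge\frac{w_0}{2w_*}$$

as seen from $w_*$. This follows from the conformal map $w\mapsto\sqrt{w^2-w_0^2}$. The maximum principle for $\log|\chi|$ now gives

$$|\chi(w_*)|\le3\exp\big(-\tfrac12\sqrt{nb/\lambda}\big).$$

If $\lambda\le nb/16$, this is less than $1/2$, and so $|\Xi(w_*)|\le8d|\chi(w_*)|$. Combining this with (5),

$$|\Delta(\alpha)|\le\eta\lambda+24d\exp\big(-\tfrac12\sqrt{nb/\lambda}\big)\qquad\text{whenever }\lambda\le nb/16.\tag{6}$$

**Recovering the nuclear norm.** Put $\epsilon=4\varepsilon$. We may assume $\epsilon<1$, since $F,F'\in[0,1]$. Let $T=d/\epsilon$, so that $T/\epsilon=nb/16$. Define

$$g(t)=\operatorname{Re}G(it)=\tfrac12\operatorname{Tr}\log\big(I+t^2(P_+-P_-)^2\big).$$

We have $0\le g(t)\le t^2/2$. For $t\ge T$ we also have $0\le g(t)-g(T)\le d\log(t/T)$. Hence

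$$\frac\pi2F=\int_0^\infty\frac{g(t)}{t^2}\,dt=\int_\epsilon^T\frac{g(t)}{t^2}\,dt+\frac{g(T)}T+O(\epsilon).\tag{7}$$

For $s\ge0$, the matrix inside $G(s+it)$ has Hermitian part at least $I$, so its inverse is a contraction. Thus $|\partial_sG(s+it)|\le\operatorname{Tr}(P_++P_-)\le1$.

For $0<t\le T$, choose $s=\epsilon t(t/T)^{1/4}\le t$. Then

$$\lambda(s+it)\le t^2/s=(nb/16)(t/T)^{3/4}.$$

By (6),

$$|g(t)-g'(t)|\le2s+\eta t^2/s+24d\exp\big(-2(T/t)^{3/8}\big).$$

Integrate against $dt/t^2$ over $[\epsilon,T]$. The three terms contribute at most $8\epsilon$, $4\eta(T/\epsilon)^{1/4}/\epsilon$ and $Cd/T=C\epsilon$, respectively. The endpoint terms in (7) differ by at most $C\epsilon+\eta/\epsilon$. Adding these bounds proves the lemma. ∎

### C.3 Proof of Theorem 3

We may assume that $M$ exceeds a large constant, since otherwise the claim follows from $F\in[0,1]$.

In each of two cases we specify a family of statistics and a tolerance. Call a response distribution *feasible* if its expected statistics are within the tolerance of the observed ones, in supremum norm. The estimator returns the supremum of $F$ over feasible distributions, or $0$ if there are none. We show that the truth is feasible with high probability, and then apply Lemma 4 to any two feasible distributions.

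We will use the following tail bound. For $\tau\le M/8$,

$$\sum_{m\ge M}\pi_m(\tau)e^{m/2}\le e^{-M/2+(e-1)\tau}\le e^{-M/4}.\tag{8}$$

**Few sessions: $\ell<100\log(5eM)$.** Here $M_{\rm eff}\asymp M\log M$, and we use only the first session. For $1\le m\le M$, let $\hat t_m(\phi)$ be the average of $\operatorname{Tr}(I-\Pi_m)/m$ over $\lfloor M/m\rfloor$ disjoint runs of $m$ stimuli.

Changing one stimulus and its sign changes $\hat t_m$ by at most $8/M$. Also, $\hat t_m$ is $1$-Lipschitz in $\phi$. Take the tolerance to be $M^{-1/3}$. McDiarmid's inequality on a grid of $M$ angles shows that the truth is feasible except with probability $CM^2e^{-cM^{1/3}}$.

For all $m\ge1$, let $t_m=\mathbb E\operatorname{Tr}(I-\Pi_m)/m$. Then $|t_m|\le2$ and $f=\sum_{m\ge1}\pi_{m-1}(\tau)t_m$. By (8), two feasible distributions satisfy the hypotheses of Lemma 4 with

$$n=M/8,\qquad b=\tfrac14\log M,\qquad\eta=3M^{-1/3}.$$

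Here $\varepsilon\asymp\sqrt{N/(M\log M)}$ and $\varepsilon^2\ge1/\log M$. The second term in Lemma 4 and the failure probability are both $O(\varepsilon)$.

**Many sessions: $\ell\ge100\log(5eM)$.** Let $k$ be the largest integer in $[1,M]$ with

$$k\log(5eM/k)\le\ell/100.$$

Then $c\ell/L\le k\le\ell/100$. To see the lower bound, note that the left side increases with $k$, and at $k=c\ell/L$ it is at most $c\ell(2+\log(5/c))$.

Put $r=k/(4M)$. Our statistics are the averages across sessions of

$$\det\big(I+z(I-\Pi_m)\big),\qquad0\le m\le M,\quad|z|=r,\quad\phi\in\mathbb R.$$

By (4), each determinant has modulus at most $e^{k/2}$. It has degree at most $M$ in $z$, because $I-\Pi_m$ has rank at most $m$. It has trigonometric degree at most $M$ in $\phi$, by Appendix C.1.

There are thus at most $12M^3$ Fourier coefficients in all. Each is estimated with root mean squared error at most $e^{k/2}K^{-1/2}$. Since $K\ge e^{0.99\ell}$, the expected uniform error is at most $e^{-0.46\ell}$. With tolerance $e^{-\ell/4}$, the truth is feasible except with probability $M^{-20}$.

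Consider two feasible distributions, and fix $\phi$ and $\tau\le M/8$. Write

$$A=I-e^{-\tau\Gamma},\qquad Z(z)=\det(I+zA).$$

Lemma 3, (8) and the maximum principle give $|Z-Z'|\le4e^{-\ell/4}$ for $|z|\le r$. On this disc, $\|zA\|\le1/2$ and $|\log Z|\le2r\|A\|_*\le k/8$. The same holds for $Z'$. Hence

$$|\log Z-\log Z'|\le8e^{k-\ell/4}.$$

Since $\log Z=\sum_{j\ge1}(-1)^{j-1}z^j\operatorname{Tr}(A^j)/j$, Cauchy's estimate yields

$$|\operatorname{Tr}A^j-\operatorname{Tr}A'^j|\le8j\,e^{k-\ell/4}r^{-j}.$$

Expanding $e^{-k\tau\Gamma}=(I-A)^k$, we conclude that

$$\big|\operatorname{Tr}e^{-k\tau\Gamma}-\operatorname{Tr}e^{-k\tau\Gamma'}\big|\le8k\,e^{-\ell/4}(5eM/k)^k\le e^{-\ell/5}.$$

Thus $|f-f'|\le e^{-\ell/10}$ at all times in $[e^{-\ell/10},kM/8]$. At smaller times, the derivative bound in (4) gives $|f-f'|\le5e^{-\ell/10}$. Lemma 4 therefore applies with

$$n=kM/8,\qquad b=\ell/20,\qquad\eta=5e^{-\ell/10}.$$

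We have $cM_{\rm eff}\le nb\le M^3$ and $\eta\le5M^{-10}$. The second term in Lemma 4 and the failure probability are again $O(\varepsilon)$. Finally, $\varepsilon\le C\sqrt{N/M_{\rm eff}}$, which proves the theorem. ∎
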